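\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dest}{\delta^{\mathrm{est}}}
\newcommand{\dpv}{\texttt{DPV}}
\newcommand{\evr}{\texttt{EVR}}
\newcommand{\fp}{\mathsf{FP}}
\newcommand{\true}{\mathtt{True}}
\newcommand{\false}{\mathtt{False}}
\newcommand{\ind}{\mathbf{1}}

\title{A Product Bound for Estimate-Verify-Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimate-verify-release (EVR) paradigm of Wang, Mahloujifar, Wu, Jia and Mittal runs a mechanism only after a randomized verifier has accepted an estimate of its differential privacy (DP) parameter. Their main theorem says that EVR is private when the verifier has a small false positive rate. We give a simpler proof of this theorem at full strength. One identity shows that the $\delta$ of EVR is at most the \emph{product} of the acceptance probability and the $\delta$ of the mechanism. Both factors lie in $[0,1]$, and the hypothesis of the theorem says exactly that one of them is small. The product also simplifies the privacy proof for the Monte Carlo verifier, where one use of Cauchy--Schwarz can take the place of Bennett's inequality.
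\end{abstract}

\section{Introduction}

For many differentially private algorithms, the best $\delta$ at a given $\eps$ is an expectation that can be sampled but is hard to bound. A sample average may fall below the true value, so it is not a privacy guarantee. Wang et al.\ \cite{WMW23} solved this problem with \emph{estimate-verify-release} (EVR): test the estimate with a randomized verifier, and run the mechanism only if the test passes. Their main result, \cite[Theorem 9]{WMW23}, turns a bound on the verifier's false positive rate into a DP guarantee. It underlies later Monte Carlo accountants for private machine learning \cite{CGH24,DG26,DO26}.

\textbf{Motivation: a product is easier to handle than a maximum.}
The proof in \cite{WMW23} conditions on whether the estimate is adequate and on whether the verifier accepts. It carries the resulting three terms through a six-step calculation and ends with a maximum of two bounds. The variant in \cite{DG26} is proved along the same lines. But the quality of the estimate need not enter this calculation at all. If the mechanism is $(\eps,\mu)$-DP and is run with probability $p$, then the outcome is $(\eps,p\mu)$-DP. This has two consequences.

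\textbf{A short proof of the EVR theorem.}
With $\delta$ denoting the target, the theorem reduces to
\[
p\mu\;\le\;\min\{p,\mu\}\;\le\;\delta .
\]
The complete proof (Appendix \ref{app:privacy}) is one display and two sentences. It uses no result of \cite{WMW23}. The product bound is a special case of the well-known convexity of the hockey-stick divergence, and we do not claim it as a new inequality. Our contribution is to base the analysis of EVR on it.

\textbf{Monte Carlo verification without tail bounds.}
To apply their theorem, Wang et al.\ show by Bennett's inequality that $p\le\delta$ whenever $\mu>\delta$. The product asks only for $p\le\delta/\mu$. This follows from Cauchy--Schwarz, with fewer samples (Theorem \ref{thm:variance}). For the simple Monte Carlo estimator it also follows from symmetry, with no moment estimate (Theorem \ref{thm:symmetry}).

\section{Privacy Accounting: Definitions and Notation}
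\label{sec:setup}

\textbf{Symbols and notations.}
We write $D\sim D'$ for adjacent datasets and $(a)_+=\max\{a,0\}$. Distributions are identified with their densities with respect to a common measure. Throughout, $\eps\ge0$.

\begin{definition}[Differential Privacy \cite{DMNS06}]
A mechanism $\M$ is $(\eps,\delta)$-DP if, for all $D\sim D'$ and all events $S$,
\[
\Pr[\M(D)\in S]-e^\eps\Pr[\M(D')\in S]\le\delta .
\]
The least such $\delta$ is denoted by $\delta_\M(\eps)$.
\end{definition}

\textbf{Dominating pairs and the privacy loss random variable.}
The hockey-stick divergence is $\mathsf{E}_\gamma(P\|Q)=\int(P-\gamma Q)_+$. A pair $(P,Q)$ \emph{dominates} $\M$ if $\mathsf{E}_\gamma(\M(D)\|\M(D'))\le\mathsf{E}_\gamma(P\|Q)$ for all $D\sim D'$ and $\gamma\ge0$ \cite{ZDW22}. Its privacy loss random variable is $Y=\log(P(t)/Q(t))$ with $t\sim P$. Each mechanism comes with such a pair, and we put
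\[
\mu:=\delta_Y(\eps):=\E\big[(1-e^{\eps-Y})_+\big]=\mathsf{E}_{e^\eps}(P\|Q).
\]
We need only two facts about this number:
\begin{equation}
0\le\mu\le1,\qquad\text{and}\qquad \M\text{ is }(\eps,\mu)\text{-DP}.
\label{eq:mu}
\end{equation}
The first holds because $(1-e^{\eps-Y})_+\in[0,1]$. For the second, if $f,g$ are the densities of $\M(D),\M(D')$, then $\int_S(f-e^\eps g)\le\int(f-e^\eps g)_+\le\mu$ by domination. The pair need not be tight.

\section{Estimate-Verify-Release}

We first recall the objects defined in \cite{WMW23} (Section \ref{sec:dpv}), and then state the product bound and the main theorem (Section \ref{sec:evr}).

\subsection{Differential Privacy Verifier}
\label{sec:dpv}

A \emph{verifier} $\dpv$ is a randomized algorithm that receives a description of $\M$ and a proposed pair $(\eps,\dest)$, and answers $\true$ or $\false$. It does not see the dataset.

\begin{definition}[\cite{WMW23}]
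\label{def:fp}
For $\tau>0$, the $\tau$-relaxed false positive rate of $\dpv$ is
\[
\fp_\dpv(\eps,\dest;\tau):=\sup_{\M:\ \dest<\tau\delta_Y(\eps)}\Pr\big[\dpv(\M,\eps,\dest)=\true\big].
\]
\end{definition}

\subsection{EVR: Privacy as a Product}
\label{sec:evr}

\begin{algorithm}[h]
\caption{$\evr(D)$, from \cite{WMW23}}
\label{alg:evr}
\begin{algorithmic}[1]
\STATE \textbf{if} $\dpv(\M,\eps,\dest)=\true$ \textbf{then} output $\M(D)$, using fresh randomness.
\STATE \textbf{else} output $\bot$.
\end{algorithmic}
\end{algorithm}

From now on we write
\[
\delta:=\dest/\tau,\qquad p:=\Pr\big[\dpv(\M,\eps,\dest)=\true\big].
\]
The acceptance probability $p$ is the same for every dataset.

\begin{lemma}[Product bound]
\label{lem:product}
For every verifier, Algorithm \ref{alg:evr} is $(\eps,p\mu)$-DP.
\end{lemma}

\begin{theorem}[Main theorem; {\cite[Theorem 9]{WMW23}}]
\label{thm:main}
Let $\tau>0$. If $\fp_\dpv(\eps,\dest;\tau)\le\dest/\tau$, then Algorithm \ref{alg:evr} is $(\eps,\dest/\tau)$-DP.
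\end{theorem}

Both proofs are in Appendix \ref{app:privacy}. The idea is that the left side of the DP inequality is linear under mixtures. The mechanism contributes at most $\mu$ to it, with weight $p$, and the constant output $\bot$ contributes at most $0$. The hypothesis of Theorem \ref{thm:main} is used only afterwards, to compare the two numbers $p\mu$ and $\delta$.

\begin{remark}[\textbf{The product is exact}]
If $\bot$ is not an output of $\M$, the same identity gives $\delta_\evr(\eps)=p\,\delta_\M(\eps)$. So for a tight dominating pair, EVR is $(\eps,\delta)$-DP if and only if $p\mu\le\delta$.
\end{remark}

\section{Monte Carlo Verifier of Differential Privacy}
\label{sec:mc}

Theorem \ref{thm:main} does not depend on this section. Here we show that the product also shortens its application to the Monte Carlo (MC) verifier of \cite{WMW23}. We assume $\delta>0$.

\subsection{The Verifier}

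Let $X\ge0$ be a random variable with $\E[X]=\mu$. The \emph{simple} estimator is $X=(1-e^{\eps-Y})_+$, which lies in $[0,1]$. An \emph{importance sampling} estimator draws from another distribution and multiplies by a likelihood ratio, so it may be unbounded.

\begin{algorithm}[h]
\caption{MC verifier with $m\ge1$ samples and offset $\Delta>0$, from \cite{WMW23}}
\label{alg:mc}
\begin{algorithmic}[1]
\STATE Draw independent copies $X_1,\dots,X_m$ of $X$, and let $\widehat\delta=\frac1m\sum_{i=1}^mX_i$.
\STATE \textbf{if} $\widehat\delta<\delta-\Delta$ \textbf{then} return $\true$ \textbf{else} return $\false$.
\end{algorithmic}
\end{algorithm}

\subsection{Guaranteeing Privacy Directly}

By Lemma \ref{lem:product}, it is enough to bound $p\mu$. If $A$ is the indicator of acceptance, then $p\mu=\E[A\mu]$. Replacing $\mu$ by $\widehat\delta$ in this expectation costs only a covariance, which leads to the following result.

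\begin{theorem}
\label{thm:variance}
If $\E[X^2]\le\nu$ and $m\ge\frac{\nu}{4\delta\Delta}$, then Algorithm \ref{alg:evr} with the verifier of Algorithm \ref{alg:mc} is $(\eps,\delta)$-DP.
\end{theorem}

Wang et al.\ reach this conclusion for $m\ge\frac{2\nu}{\Delta^2}\log(1/\delta)$. Their threshold is $8(\delta/\Delta)\log(1/\delta)$ times ours. The verifier can accept only when $\Delta<\delta$, so Theorem \ref{thm:variance} contains their guarantee for all $\delta\le e^{-1/8}\approx0.88$.

For the simple estimator, we can instead replace $\mu$ by one more sample. Then no bound on $\E[X^2]$ has to be computed.

\begin{theorem}
\label{thm:symmetry}
If $X\in[0,1]$ and $m\ge1/\Delta$, then Algorithm \ref{alg:evr} with the verifier of Algorithm \ref{alg:mc} is $(\eps,\delta)$-DP.
\end{theorem}

Both theorems are proved in Appendix \ref{app:direct}.

\subsection{Bounding the FP Rate}

The two theorems above bypass the false positive rate. For completeness, we also prove the bound of Wang et al.\ on this rate. With Theorem \ref{thm:main}, it recovers their MC guarantee for every $\delta$.

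\begin{theorem}[{\cite[Theorem 13]{WMW23}}]
\label{thm:fp}
If $m\ge\frac{2\nu}{\Delta^2}\log(1/\delta)$, then, over mechanisms whose estimator satisfies $\E[X^2]\le\nu$, Algorithm \ref{alg:mc} has $\fp_\dpv(\eps,\dest;\tau)\le\delta$.
\end{theorem}

The original proof takes a limit in Bennett's inequality. Appendix \ref{app:fp} gives a direct argument, which is due to Maurer \cite{Mau03}.

\section{Conclusion \& Limitations}

The privacy of EVR is governed by the product $p\mu$. The main theorem of \cite{WMW23} amounts to bounding this product by its smaller factor, and the MC verifier can be analyzed by bounding it directly.
\textbf{Limitations.}
All our statements concern privacy. Fewer samples make it more likely that a good estimate is rejected, so utility may call for a larger $m$ than Theorems \ref{thm:variance} and \ref{thm:symmetry} do. As in \cite{WMW23}, the guarantees average over the verifier's coins. They do not hold conditionally on acceptance, and so they do not cover rerunning the verifier until it accepts.

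\appendix

\section{Extended Related Work}

\paragraph{Proofs of the EVR theorem.}
The framework, both algorithms, and the statements of Theorems \ref{thm:main} and \ref{thm:fp} are due to Wang et al.\ \cite{WMW23}. Their proof of Theorem \ref{thm:main} is also elementary. When the estimate is inadequate, it bounds the contribution of the accepting branch by $p$ alone. Dropping the factor $\mu$ there is what forces two regimes through their calculation. Dong and Ganesh \cite[Appendix A]{DG26} treat a variant that never returns an empty output. They obtain $(\eps,\delta+q(1-\delta))$-DP, where $q$ bounds the verifier's error probability, and describe their proof as almost identical to the original. We know of no shorter proof in the literature.

\paragraph{Mixtures of mechanisms.}
Joint convexity of the hockey-stick divergence is standard in DP \cite{BBG18,CGH25}. Lemma \ref{lem:product} is the case of two components, one of them constant. The closest precursor within \cite{WMW23} is the remark on halting in its Appendix F, which averages the privacy parameters of $\M$ and a fallback mechanism. That calculation is not used for their main theorem or for their sample bound.

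\paragraph{Analyses of the MC verifier.}
Earlier analyses use exponential tail bounds: Bennett's in \cite{WMW23}, Bernstein's in \cite{CGH24}, and Chernoff--Hoeffding in \cite{CGH25,DG26}. The covariance step in Theorem \ref{thm:variance} is the classical one behind Cantelli's inequality. The extra-sample argument in Theorem \ref{thm:symmetry} is that of conformal risk control \cite{ABF24}. We are not aware of an earlier application of either to EVR.

\section{Proofs for Privacy}
\label{app:privacy}

\textbf{Lemma \ref{lem:product}.} \emph{For every verifier, Algorithm \ref{alg:evr} is $(\eps,p\mu)$-DP.}

\begin{proof}
On every dataset, $\evr$ runs $\M$ with probability $p$ and outputs $\bot$ otherwise. So for all $D\sim D'$ and all events $S$,
\begin{align*}
&\Pr[\evr(D)\in S]-e^\eps\Pr[\evr(D')\in S]\\
&\quad=p\,\underbrace{\big(\Pr[\M(D)\in S]-e^\eps\Pr[\M(D')\in S]\big)}_{\le\,\mu\ \text{by (\ref{eq:mu})}}
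+(1-p)\,\underbrace{(1-e^\eps)\,\ind[\bot\in S]}_{\le\,0}\;\le\;p\mu .\qedhere
\end{align*}
\end{proof}

\textbf{Theorem \ref{thm:main}.} \emph{Let $\tau>0$ and $\delta=\dest/\tau$. If $\fp_\dpv(\eps,\dest;\tau)\le\delta$, then Algorithm \ref{alg:evr} is $(\eps,\delta)$-DP.}

\begin{proof}
By Definition \ref{def:fp}, the hypothesis says that $p\le\delta$ whenever $\mu>\delta$. Since $p,\mu\in[0,1]$, we get $p\mu\le\min\{p,\mu\}\le\delta$, and Lemma \ref{lem:product} applies.
\end{proof}

\section{Proofs for the Monte Carlo Verifier}

Let $A=\ind[\widehat\delta<\delta-\Delta]$, so that $\E[A]=p$.

\subsection{Direct Privacy Guarantees}
\label{app:direct}

By Lemma \ref{lem:product}, in both proofs it suffices to show that $p\mu\le\delta$.

\begin{proof}[Proof of Theorem \ref{thm:variance}]
We have $\E[\widehat\delta]=\mu$, $\operatorname{Var}(\widehat\delta)\le\nu/m\le4\delta\Delta$ and $\operatorname{Var}(A)=p(1-p)$. Also, $A\widehat\delta\le A(\delta-\Delta)$. By Cauchy--Schwarz and then $2\sqrt{ab}\le a+b$,
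\begin{align*}
p\mu=\E[A\widehat\delta]-\operatorname{Cov}(A,\widehat\delta)
&\le p(\delta-\Delta)+2\sqrt{p\Delta\cdot(1-p)\delta}\\
&\le p(\delta-\Delta)+p\Delta+(1-p)\delta=\delta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symmetry}]
Let $X_0$ be a further independent copy of $X$, and put $T=X_0+X_1+\dots+X_m$. If $A=1$, then $T<1+m(\delta-\Delta)\le m\delta$. Hence
\[
p\mu=\E[X_0A]\le\E\big[X_0\,\ind[T\le m\delta]\big]
=\E\Big[\frac{T}{m+1}\,\ind[T\le m\delta]\Big]\le\delta .
\]
The first equality holds because $X_0$ is independent of $A$. The second holds because $\E[X_i\,\ind[T\le m\delta]]$ is the same for all $i\in\{0,\dots,m\}$.
\end{proof}

\subsection{False Positive Rate}
\label{app:fp}

\begin{proof}[Proof of Theorem \ref{thm:fp}, following \cite{Mau03}]
Fix a mechanism with $\mu>\delta$ and $\E[X^2]\le\nu$. Then $\nu>0$, and we set $\lambda=\Delta/\nu$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
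\[
\E[e^{-\lambda X}]\le1-\lambda\mu+\lambda^2\nu/2\le e^{-\lambda\mu+\lambda^2\nu/2}.
\]
Acceptance implies $\widehat\delta<\mu-\Delta$. By Markov's inequality and independence,
\[
p\le e^{\lambda m(\mu-\Delta)}\big(\E[e^{-\lambda X}]\big)^m
\le e^{m(-\lambda\Delta+\lambda^2\nu/2)}
=e^{-m\Delta^2/(2\nu)}\le\delta .\qedhere
\]
\end{proof}

\end{document}
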